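# Feature Multi-Selection for Arbitrary Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature multi-selection (Sabato & Kalai, 2013) asks how to divide a budget of $B$ crowd judgments among $d$ candidate attributes. Its theory concerns linear regression. We ask whether the budget can be divided nearly optimally for the best predictor *of any form*, when the label depends on the attributes in an arbitrary way. We show that it can, provided that the attributes are subjective and their crowd averages have a log-concave distribution. Given a generative model of judgments and labels, a polynomial-time algorithm stays within the budget and attains $(1.2985+o(1))/\nu$ times the optimal Bayes loss, up to an arbitrarily small additive error. Here $\nu\in(0,1]$ measures subjectivity, and $o(1)$ vanishes as $B$ grows. If either assumption is dropped, every constant ratio is NP-hard to achieve. Under both, the ratio cannot be brought down to $1$, even as $\nu\to1$.

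## 1 Introduction

This paper is about choosing how many times to judge each attribute of an object, when the judgments will be passed to an unrestricted predictor. Sabato & Kalai (2013) introduced the problem for linear regression on average judgments. There, the loss of every allocation is an explicit function of a covariance matrix. For an unrestricted predictor there is no such formula, and attributes may be useful only in large groups.

For a small illustration, suppose that the label records whether a jacket and a pair of shoes go together:
$$y=(\text{formality of jacket})\times(\text{formality of shoes}).$$
Each factor is the crowd's average answer to a yes/no question. If the factors are independent and centered, then both are uncorrelated with the label, and the linear objective is identically zero. Forward selection with a nonlinear predictor also has nothing to follow, since no number of judgments of one attribute reduces the loss. A general label may contain exponentially many such interactions, of all orders.

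We show that disagreement among the judges makes this problem tractable. We assume that the following are given:

- A set of **subjective attributes**, on which workers disagree to some extent for every object.
- A **population** of objects whose vector of crowd averages is log-concave. The attributes may be arbitrarily correlated, and the label is only required to be bounded.
- A **model** that can sample the label, or one more judgment, conditionally on the judgments seen so far.
- A **budget** $B$ of judgments per test object.

The method has three steps:

1. Replace the Bayes loss by a *projected loss*, which is convex in the allocation for every label.
2. Minimize the projected loss by stochastic gradient descent. Gradients come from a random walk that repeatedly has the model judge an attribute afresh.
3. Draw $B$ attributes independently according to the resulting fractional allocation.

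Our contributions are: (a) a constant-factor approximation algorithm for feature multi-selection with arbitrary labels and predictors, which also covers classification; (b) two dimension-free inequalities behind it, one comparing a Poisson number of judgments with Gaussian noise, and one bounding the Bayes loss under Gaussian noise with a sharp constant; and (c) hardness results showing that both assumptions, and a constant larger than one, are needed.

## Related Work

Selection is NP-hard already for linear regression (Natarajan, 1995), and most approximation guarantees concern that case. Das & Kempe (2011) analyze greedy selection through sparse eigenvalues, and Mussmann (2026) analyzes the risk of greedy Bayesian linear design. Sagnol & Pauwels (2018) identify the convex relaxation of Bayesian linear design with a group lasso. Richman & Mannor (2016) allocate resources among noisy features. Beyond linear regression, Elenberg et al. (2018) treat parametric objectives with restricted strong concavity. Krause & Guestrin (2005) treat information gain when the features are independent given the target. Neither framework covers general interactions. We know of no earlier constant-factor guarantee for multi-selection with an arbitrary label.

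Gradient penalties have long been used as proxies for input noise (Bishop, 1995), for selecting variables (Rosasco et al., 2013), and for bounding the error of dimension reduction (Zahm et al., 2020). The penalized loss in Lemma 3.4 is that of the optimal-bias Cramér–Rao bound (Young & Westerberg, 1971), which Ben-Haim & Eldar (2009) show to be tight in the limits of high and low noise. With constant $2$, that lemma follows directly from the inequality of Brascamp & Lieb (1976). Our sharp constant is obtained from the heat-flow identities of Klartag & Putterman (2021). See Klartag & Ordentlich (2024) and Li & Zadik (2026) for other links between estimation in Gaussian noise and functional inequalities.

Rounding by independent sampling goes back to Maurey (see Pisier, 1981), whose argument concerns linear combinations. Our analysis instead combines Lindeberg's replacement method with the idea of comparing channels under all priors at once (see Makur & Polyanskiy, 2018). Teh & Polyanskiy (2023) give a different comparison of Poisson and Gaussian channels, in total variation.

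## 2 Preliminary assumptions and definitions

A random object $O$ has a label $Y\in[-1,1]$. Judgments $X[a]$ of the attributes $a\in[d]$ are independent given $O$. Let $\mu[a]=\mathbb E[X[a]\mid O]$, and assume that $\mu[a]$ lies in a bounded closed interval $I_a$. Each attribute has one of two types:

- *Binary*: $X[a]\in\{\pm1\}$.
- *Numerical*: $X[a]$ equals $\mu[a]$ plus Gaussian noise whose variance depends only on $a$.

Write $v_a(m)$ for the variance of a judgment when $\mu[a]=m$. Let $V[a]>0$ be the largest variance that $X[a]$ can have under any distribution of $\mu[a]$ on $I_a$. We use two assumptions.

**Subjectivity.** For some $\nu\in(0,1]$, we have $v_a(m)\ge \nu V[a]$ for all $a$ and all $m\in I_a$.

**Log-concavity.** The vector $\mu$ has a log-concave distribution, possibly on a proper affine subspace of $\mathbb R^d$.

For binary attributes with $|\mu[a]|\le\gamma$, one may take $\nu=1-\gamma^2$. For example, $\nu=3/4$ if between a quarter and three quarters of the crowd always answers yes. A numerical attribute with noise variance $v$ has $V[a]=v+|I_a|^2/4$.

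Write $\operatorname{mmse}(U\mid Z)=\mathbb E[\operatorname{Var}[U\mid Z]]$. The *Bayes loss* of a repeat vector $\mathbf r\in\mathbb N^d$ is
$$L(\mathbf r)=\operatorname{mmse}\big(Y\mid r[a]\text{ judgments of each attribute }a\big).$$
It lies in $[0,1]$ and is non-increasing in $\mathbf r$. Let $R_B=\{\mathbf r\in\mathbb N^d:\sum_a r[a]\le B\}$ and $L^*=\min_{\mathbf r\in R_B}L(\mathbf r)$. For $\mathbf x\in(0,\infty)^d$, let $\operatorname{Poi}(\mathbf x)$ be a repeat vector with independent Poisson entries of means $x[a]$.

The algorithm accesses the population through an *oracle*. Given a possibly empty list of judgments of one object, the oracle returns a draw from the conditional distribution of the label, or of a further judgment of a specified attribute. The oracle plays the role that the covariances play in the linear problem. We study selection given this model, and not the separate problem of learning it.

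Two constants appear in the results. Let $\lambda=1.7932\ldots$ be the positive root of $e^\lambda=1+\lambda+\lambda^2$, and define
$$c_*=(1+\lambda)^2e^{-\lambda}=1.2984\ldots,\qquad \beta_B=\min_{t\in[B]}\frac{B}{t\,\mathbb P[\operatorname{Poi}(t)\le B]}.$$
Taking $t=B$ gives $\beta_B\le2$. Taking $t=\lfloor B-\sqrt{B\ln B}\rfloor$ and applying the Poisson tail bound gives $\beta_B=1+O(\sqrt{\ln(B)/B})$.

## 3 A Multi-Selection Algorithm for Arbitrary Predictors

### 3.1 The Projected Loss

Let $\mathbf X$ be a table containing $k$ judgments of each attribute of $O$, and let $\mathbf X_{-a}$ omit attribute $a$. For a square-integrable predictor $h$, define
$$\mathcal E_a(h)=\mathbb E\big[\operatorname{Var}[h(\mathbf X)\mid O,\mathbf X_{-a}]\big].$$
This measures how much the prediction changes when new workers judge attribute $a$. The *projected loss* of $\mathbf x\in(0,\infty)^d$ is
$$\Phi(\mathbf x)=\min_h\Big\{\mathbb E(Y-h(\mathbf X))^2+\sum_{a}\frac{k}{x[a]}\,\mathcal E_a(h)\Big\}.\tag{1}$$

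If $h$ is linear in the average judgments, with weights $\mathbf w$, then $k\mathcal E_a(h)$ is $w[a]^2$ times the internal variance of $a$. Thus (1) extends the projection of Sabato & Kalai (2013). Their projection has $1/x[a]-1/k$ in place of $1/x[a]$. For nonlinear $h$ that correction would spoil joint convexity, so we omit it and take $k$ large.

### 3.2 The Algorithm

Although the minimum in (1) ranges over all predictors, its minimizer can be evaluated by simulation. We use two subroutines.

$\mathrm{Rejudge}(\mathbf X,a)$ draws $k$ further judgments of $a$, each conditionally on $\mathbf X$ and on the earlier draws. It returns $\mathbf X$ with these in place of the old judgments of $a$.

$\mathrm{Walk}(\mathbf X,\mathbf x)$ sets $\Lambda=\sum_a k/x[a]$ and repeats the following step. With probability $1/(1+\Lambda)$, it stops and returns a label drawn conditionally on the current table. Otherwise it picks $a$ with probability proportional to $1/x[a]$ and rejudges $a$ in the current table.

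**Algorithm 1** (Multi-selection for arbitrary predictors)

**Input:** Budget $B$, accuracy $\epsilon\in(0,1]$, and the oracle.

1. Set $n=\lceil8/\epsilon\rceil$, $k=nB$, $T=n^8d^5$ and $\eta=B^2/(n^7d^5)$.
2. Let $\Omega=\{\mathbf x:\sum_ax[a]=B,\ x[a]\ge B/(nd)\text{ for all }a\}$, and choose $\mathbf x_1\in\Omega$.
3. For $t=1,\dots,T$:
   - For each $a$, draw a fresh table $\mathbf X$ and let $\mathbf X'=\mathrm{Rejudge}(\mathbf X,a)$. Independently draw $y_1,y_2$ from $\mathrm{Walk}(\mathbf X,\mathbf x_t)$ and $y_3$ from $\mathrm{Walk}(\mathbf X',\mathbf x_t)$. Set $u_t[a]=-k\,y_1(y_2-y_3)/x_t[a]^2$.
   - Let $\mathbf x_{t+1}$ be the Euclidean projection of $\mathbf x_t-\eta\mathbf u_t$ onto $\Omega$.
4. Let $\bar{\mathbf x}=\frac1T\sum_{t\le T}\mathbf x_t$. Draw $B$ attributes independently from the distribution $\bar{\mathbf x}/B$, and return their counts $\mathbf r$.

### 3.3 Guarantees

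Our main result is the following.

**Theorem 3.1.** *Assume subjectivity and log-concavity. Algorithm 1 uses an expected number of operations and oracle calls polynomial in $d$, $B$ and $1/\epsilon$. It returns $\mathbf r\in R_B$ such that*
$$\mathbb E[L(\mathbf r)]\le\frac{c_*\beta_B}{\nu}\,(L^*+\epsilon).$$

The ratio does not depend on the dimension, on the label, or on any eigenvalue of the covariance matrix. The algorithm does not need to know $\nu$.

The theorem also covers classification, which Sabato & Kalai (2013) list as a direction for future work. For $Y\in\{\pm1\}$, the Bayes error rate of $\mathbf r$ lies between $L(\mathbf r)/4$ and $L(\mathbf r)/2$, because $(1-m^2)/4\le(1-|m|)/2\le(1-m^2)/2$ for $|m|\le1$. The same algorithm therefore approximates the optimal error rate with twice the ratio.

Theorem 3.1 rests on a two-sided comparison between $\Phi$ and $L$.

**Theorem 3.2.** *Let $k=nB$ for an integer $n\ge2$.*

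1. *$\Phi$ is convex, and $\Phi(\theta\mathbf x)\le\Phi(\mathbf x)/\theta$ for $\theta\in(0,1]$.*
2. *If $\mathbf r\in R_B$ and $\mathbf x\ge\mathbf r$ coordinatewise, then $\Phi(\mathbf x)\le(1+2/n)L(\mathbf r)$.*
3. *Under subjectivity and log-concavity, $\mathbb E[L(\operatorname{Poi}(\mathbf x/\nu))]\le c_*\Phi(\mathbf x)$.*

The difficulty lies in part 3. When $d\gg B$, the minimizer in (1) may depend nonlinearly on all the attributes, whereas the sampled repeat vector leaves almost all of them unjudged. We pass between the two through Gaussian observations. The first step needs neither assumption.

**Lemma 3.3.** *Let $\mathbf x\in(0,\infty)^d$, and let $Z[a]=\sqrt{x[a]/V[a]}\,\mu[a]+G[a]$, where $G$ is an independent standard Gaussian vector. Then*
$$\mathbb E[L(\operatorname{Poi}(\mathbf x))]\le\operatorname{mmse}(Y\mid Z).$$

The second step is the only place where log-concavity is used.

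**Lemma 3.4.** *Let $M$ be a bounded log-concave random vector, let $Y$ be a bounded random variable, and let $G$ be a standard Gaussian vector independent of $(M,Y)$. For every smooth $g$,*
$$\operatorname{mmse}(Y\mid M+G)\le c_*\Big(\mathbb E(Y-g(M))^2+\mathbb E\|\nabla g(M)\|^2\Big).$$
*The constant $c_*$ cannot be improved.*

The proofs are given in Appendix A.

The guarantee is stable under reweighting. Suppose that a population satisfying the assumptions is reweighted by a function of the object with values in $[1,\rho]$. Both $L$ and $\Phi$ are minima of expectations of non-negative functions of $O$. Hence part 3 of Theorem 3.2, and with it Theorem 3.1, loses at most a factor of $\rho$.

### 3.4 Implementation

The likelihood of a binary judgment $x$ is $(1+x\mu[a])/2$, which is log-concave in $\mu$. The same is true for a numerical judgment. Every posterior of $\mu$ is therefore log-concave. If the prior density can be evaluated and the label can be sampled given $\mu$, then implementing the oracle reduces to log-concave sampling (see Lovász & Vempala, 2007).

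Approximate sampling suffices. If each answer is within total variation distance $\delta$ of the correct distribution, a coupling shows that $\mathbb E[L(\mathbf r)]$ changes by at most $\delta$ times the expected number of calls. We have not tried to optimize the running time.

## 4 Hardness

Say that an algorithm has *ratio* $C$ if it returns $\mathbf r\in R_B$ with $\mathbb E[L(\mathbf r)]\le C(L^*+\epsilon)$. In this section the algorithm receives an explicit description of the population. It must run in time polynomial in the length of that description, $B$ and $1/\epsilon$.

**Theorem 4.1.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There is a universal constant $c_0>1$ such that the following hold for every fixed $\nu\in(0,1)$.*

1. *Under log-concavity alone, no algorithm has a constant ratio.*
2. *Under subjectivity alone, no algorithm has a constant ratio, even for binary attributes.*
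3. *Under both assumptions, no algorithm has ratio $c_0$, even for large budgets.*

The proof is given in Appendix A.5. The instances do not hide their difficulty in the oracle. In part 2 the oracle is computable by dynamic programming. In parts 1 and 3 it amounts to sampling a Gaussian likelihood restricted to a cube.

## 5 Conclusions

For subjective attributes with log-concave crowd averages, multi-selection for arbitrary predictors reduces to convex optimization at the cost of a small constant. As $\nu\to1$ and $B\to\infty$, the best efficient ratio is at most $1.2985$, and it is strictly above $1$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Its exact value remains open: $c_*$ is sharp in Lemma 3.4, but we do not claim that it is the approximation threshold. Our benchmark is the best fixed repeat vector. Competing with strategies that choose each judgment after seeing the previous ones is a different problem.

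## A Analysis

### A.1 Notation and basic facts

For a symmetric bilinear form $A$, write $A(U)=A(U,U)$. Inner products of predictors are taken in $L^2(\mathbf X)$. Let $\psi(t)=e^{-1/t}$, with $\psi(0)=0$.

**Lemma A.1.** *The minimum in (1) is attained by $h_{\mathbf x}(\mathbf X)=\mathbb E[\mathrm{Walk}(\mathbf X,\mathbf x)\mid\mathbf X]$, which satisfies $|h_{\mathbf x}|\le1$. Moreover,*
$$\partial_a\Phi(\mathbf x)=-k\,\mathcal E_a(h_{\mathbf x})/x[a]^2.$$

*Proof.* Let $\mathbf X'=\mathrm{Rejudge}(\mathbf X,a)$ and $P_ah(\mathbf X)=\mathbb E[h(\mathbf X')\mid\mathbf X]$. The pair $(\mathbf X,\mathbf X')$ is distributed as two tables for the same object that share $\mathbf X_{-a}$ and have conditionally independent judgments of $a$. Hence $P_a$ is self-adjoint, and
$$\mathcal E_a(h)=\mathbb E\big[h(\mathbf X)(h(\mathbf X)-h(\mathbf X'))\big]=\langle h,(I-P_a)h\rangle.\tag{2}$$

Let $f=\mathbb E[Y\mid\mathbf X]$ and $Q=I+\sum_a(k/x[a])(I-P_a)\succeq I$. The objective in (1) equals $\mathbb EY^2-2\langle f,h\rangle+\langle h,Qh\rangle$. Its minimizer is $Q^{-1}f$, and $\Phi(\mathbf x)=\mathbb EY^2-\langle f,Q^{-1}f\rangle$. Differentiating $Q^{-1}$ gives the formula for the derivative.

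Finally, conditioning on the first step of the walk gives $(1+\Lambda)h_{\mathbf x}=f+\sum_a(k/x[a])P_ah_{\mathbf x}$. This says that $Qh_{\mathbf x}=f$. ∎

The next lemma is used for sharpness and for hardness.

**Lemma A.2.** *Let $M$ be uniform on $[-\omega,\omega]$. As $\omega\to\infty$,*
$$\operatorname{mmse}(\cos M\mid\sqrt t\,M+G)\to(1-\psi(t))/2,$$
*uniformly in $t\ge0$.*

*Proof.* Fix $t>0$ and let $Z=M+G/\sqrt t$. The posterior of $M$ is $N(Z,1/t)$ truncated to $[-\omega,\omega]$. With probability tending to one, $|Z|\le\omega-\sqrt\omega$, and then $\mathbb E[\cos M\mid Z]=e^{-1/(2t)}\cos Z+o(1)$. Both $\mathbb E\cos^2M$ and $\mathbb E\cos^2Z$ tend to $1/2$. This gives pointwise convergence, which is immediate for $t=0$. The convergence is uniform because the functions are non-negative and non-increasing in $t$, and their limit is continuous and vanishes at infinity. ∎

### A.2 Proofs of Lemmas 3.3 and 3.4

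*Proof of Lemma 3.3.* Fix a large integer $N$. For attribute $a$, let $\delta=x[a]/N$ and $\tau=\delta/V[a]$. A *Poisson piece* consists of $\operatorname{Poi}(\delta)$ judgments of $a$. A *Gaussian piece* is $\sqrt\tau\mu[a]$ plus fresh standard Gaussian noise.

With $N$ Poisson pieces per attribute, the loss is $\mathbb E[L(\operatorname{Poi}(\mathbf x))]$. With $N$ Gaussian pieces per attribute, it is $\operatorname{mmse}(Y\mid Z)$, since the sum of the pieces of each attribute is sufficient. We replace the Gaussian pieces by Poisson pieces one at a time.

Consider a piece of attribute $a$, and condition on all the other pieces. Until the last paragraph, expectations refer to this conditional distribution. Let
$$Y_0=Y-\mathbb EY,\qquad m=\mu[a]-\mathbb E\mu[a],\qquad b=\mathbb E[Y_0m].$$
We have $|Y_0|\le2$ and $|m|\le|I_a|$, so the error terms below are uniform over the conditioning.

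A judgment of $a$ has covariance $b$ with $Y$ and variance at most $V[a]$. Linear regression on it therefore reduces the squared error by at least $b^2/V[a]$. A Poisson piece is non-empty with probability $1-e^{-\delta}$, independently of the object. Thus it reduces the loss by at least
$$(1-e^{-\delta})\,b^2/V[a]=\tau b^2-O(N^{-2}).$$

For a Gaussian piece, center the observation and let $\ell(u)=\exp(\sqrt\tau\,mu-\tau m^2/2)$ be its likelihood ratio against $N(0,1)$. The reduction in loss is
$$\int\frac{(\mathbb E[Y_0\ell(u)])^2}{\mathbb E[\ell(u)]}\,\varphi(u)\,du,$$
where $\varphi$ is the standard Gaussian density. Since $\mathbb Em=0$, Jensen's inequality gives $\mathbb E[\ell(u)]\ge e^{-\tau|I_a|^2/2}$ for every $u$. If $(Y_0',m')$ is an independent copy of $(Y_0,m)$, then
$$\int(\mathbb E[Y_0\ell(u)])^2\varphi(u)\,du=\mathbb E[Y_0Y_0'e^{\tau mm'}]=\tau b^2+O(\tau^2).$$
So the Gaussian piece reduces the loss by at most $\tau b^2+O(N^{-2})$.

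Averaging over the conditioning, each of the $dN$ replacements increases the loss by at most $O(N^{-2})$. Letting $N\to\infty$ proves the lemma. ∎

The proof of Lemma 3.4 constructs a quantity that decreases as noise is added.

*Proof of Lemma 3.4.* Replacing $Y$ by $\mathbb E[Y\mid M]$ subtracts the same amount from the left-hand side and from $\mathbb E(Y-g(M))^2$. Since $c_*\ge1$, we may assume that $Y$ is a function of $M$. We may also assume that $g$ has compact support. After rescaling $M$ by $\sqrt\lambda$, the claim becomes
$$\operatorname{mmse}(Y\mid M+\sqrt\lambda G)\le c_*\,\mathbb E(Y-g(M))^2+c_*\lambda\,\mathbb E\|\nabla g(M)\|^2.\tag{3}$$

**Heat-flow identities.** For $s>0$, let $\rho_s$ be the density of $M+\sqrt sG$, which is log-concave. For bounded functions $U,W$ of $M$, let $U_s(z)=\mathbb E[U\mid M+\sqrt sG=z]$, and define
$$A_s(U,W)=\int U_sW_s\,\rho_s,\qquad D_s(U,W)=\int\langle\nabla U_s,\nabla W_s\rangle\,\rho_s.$$
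Let $\mathcal L_s=\Delta+\nabla\ln\rho_s\cdot\nabla$. Integration by parts gives $D_s(U,W)=-\int W_s(\mathcal L_sU_s)\rho_s$.

A dot denotes the derivative of a form in $s$, with its arguments held fixed. Klartag & Putterman (2021, Proposition 2.3 and Eqs. (32)–(33)) prove that
$$\dot A_s=-D_s,$$
$$\dot D_s(U)=-\int\Big(\|\nabla^2U_s\|_{HS}^2-2\langle(\nabla^2\ln\rho_s)\nabla U_s,\nabla U_s\rangle\Big)\rho_s,$$
$$\int(\mathcal L_sU_s)^2\rho_s=\int\Big(\|\nabla^2U_s\|_{HS}^2-\langle(\nabla^2\ln\rho_s)\nabla U_s,\nabla U_s\rangle\Big)\rho_s.$$
Their hypotheses are that the initial measure has a log-concave density $\rho$, and that the initial function times $\sqrt\rho$ decays faster than every exponential. Both hold here if the flow is started at any positive time $s'<s$, because $U_{s'}$ is bounded and $\rho_{s'}$ has Gaussian tails.

Since $\nabla^2\ln\rho_s\preceq0$, we get $\dot D_s(U)\le-\int(\mathcal L_sU_s)^2\rho_s$. Expanding $\int(\mathcal L_sU_s+W_s)^2\rho_s\ge0$ then gives, for all $U$ and $W$,
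$$\dot D_s(U)+2D_s(U,W)-A_s(W)\le0.\tag{4}$$

We also need two facts about small $s$. First, $A_s(U)\le\mathbb EU^2$, and $A_s(U)\to\mathbb EU^2$ as $s\to0$. The limit is clear for bounded continuous functions of $M$, and extends by $L^2$ approximation. Second,
$$D_s(g(M))\le\mathbb E\|\nabla g(M)\|^2.\tag{5}$$
Indeed, $D_s(g(M))$ is non-increasing by (4) with $W=0$. Hence, as $s'\downarrow0$,
$$s'D_s(g(M))\le\mathbb Eg(M)^2-A_{s'}(g(M))\le\mathbb E\big(g(M)-g(M+\sqrt{s'}G)\big)^2=s'\,\mathbb E\|\nabla g(M)\|^2+o(s').$$

**A monotone quantity.** For $\sigma\ge0$, define the following functions, by continuity at zero:
$$\theta(\sigma)=\frac{\sigma}{e^\sigma-1},\qquad\alpha(\sigma)=\frac{e^\sigma-2+e^{-\sigma}}{\sigma},\qquad p(\sigma)=1-(1+\sigma)e^{-\sigma}.$$
They satisfy
$$\alpha\theta=1-e^{-\sigma},\qquad\alpha\theta^2=\sigma e^{-\sigma}=p',\qquad\alpha'\ge1.\tag{6}$$
The last inequality follows from the power series $\alpha=\sigma+\sigma^3/12+\cdots$, whose coefficients are non-negative.

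Set
$$W=\frac{Y-g(M)}{1-\theta(\lambda)},\qquad U=Y-W,\qquad H_\sigma=U+\theta(\sigma)W,$$
so that $H_\lambda=g(M)$. Fix $s_0>0$. For $s\in[s_0,s_0+\lambda]$, let $\sigma=s_0+\lambda-s$ and define
$$J(s)=p(\sigma)A_s(W)+\alpha(\sigma)D_s(H_\sigma)-A_s(Y).$$
By (6), the middle term equals
$$\alpha D_s(U)+2(1-e^{-\sigma})D_s(U,W)+\sigma e^{-\sigma}D_s(W).$$
Differentiating, with $d\sigma/ds=-1$ and $Y=U+W$, we obtain
$$\begin{aligned}J'(s)={}&-\sigma e^{-\sigma}A_s(W)-pD_s(W)\\&-\alpha'D_s(U)-2e^{-\sigma}D_s(U,W)-(1-\sigma)e^{-\sigma}D_s(W)+\alpha\dot D_s(H_\sigma)\\&+D_s(U)+2D_s(U,W)+D_s(W).\end{aligned}$$
The coefficients of $D_s(U,W)$ sum to $2(1-e^{-\sigma})=2\alpha\theta$. Those of $D_s(W)$ sum to $2\sigma e^{-\sigma}=2\alpha\theta^2$. Therefore
$$J'(s)=(1-\alpha')D_s(U)+\alpha\Big[\dot D_s(H_\sigma)+2D_s(H_\sigma,\theta W)-A_s(\theta W)\Big]\le0,$$
by (4) and (6).

Since $p(0)=\alpha(0)=0$, the inequality $J(s_0+\lambda)\le J(s_0)$ and (5) give
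$$A_{s_0}(Y)-A_{s_0+\lambda}(Y)\le\frac{p(\lambda)}{(1-\theta(\lambda))^2}\,\mathbb E(Y-g(M))^2+\alpha(\lambda)\,\mathbb E\|\nabla g(M)\|^2.$$
As $s_0\to0$, the left-hand side tends to $\operatorname{mmse}(Y\mid M+\sqrt\lambda G)$. Using $e^\lambda-1=\lambda(1+\lambda)$, we have
$$\frac{p(\lambda)}{(1-\theta(\lambda))^2}=\frac{e^{-\lambda}(e^\lambda-1)^2}{e^\lambda-1-\lambda}=c_*,\qquad\alpha(\lambda)=\frac{e^{-\lambda}(e^\lambda-1)^2}{\lambda}=c_*\lambda.$$
This proves (3).

**Sharpness.** Return to the scaling in the statement of the lemma. Take $M$ uniform on a long symmetric interval, $Y=\cos(\sqrt\lambda M)$ and $g(m)=\cos(\sqrt\lambda m)/(1+\lambda)$. By Lemma A.2, the left-hand side tends to $(1-e^{-\lambda})/2$. The expression multiplying $c_*$ tends to $\lambda/(2(1+\lambda))$. Their ratio is $c_*$. ∎

### A.3 Proof of Theorem 3.2

*Part 1.* Each $\mathcal E_a$ is a positive semi-definite quadratic form, so $\mathcal E_a(h)/x[a]$ is jointly convex in $(h,\mathbf x)$. Minimizing over $h$ preserves convexity. Replacing $\mathbf x$ by $\theta\mathbf x$ multiplies the objective of each $h$ by at most $1/\theta$.

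*Part 2.* Let $\hat y$ be the Bayes predictor for $\mathbf r$. For each $a$ in the support of $\mathbf r$, form $n_a=\lfloor k/r[a]\rfloor\ge n$ disjoint groups of $r[a]$ judgments from $\mathbf X$. Let $h$ be the average of $\hat y$ over all ways of choosing one group per attribute.

Conditionally on $O$, take the orthogonal decomposition $\hat y=\sum_S\hat y_S$ of Efron & Stein (1981). Here $S$ ranges over subsets of the support. The term $\hat y_S$ depends only on $O$ and on the judgments of attributes in $S$, and it has mean zero in the judgments of each such attribute. With $e_S=\mathbb E\hat y_S^2$,
$$L(\mathbf r)=\mathbb E(Y-\hat y_\emptyset)^2+\sum_{S\neq\emptyset}e_S.$$

The corresponding term $h_S$ of $h$ is an average of $\prod_{a\in S}n_a$ copies of $\hat y_S$. Two distinct copies use different groups for some $a\in S$, so they are orthogonal. Thus
$$h_\emptyset=\hat y_\emptyset,\qquad \mathbb Eh_S^2=\frac{e_S}{\prod_{a\in S}n_a},\qquad \mathcal E_a(h)=\sum_{S\ni a}\mathbb Eh_S^2.$$
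Since $k/x[a]\le n_a+1$ on the support, substituting $h$ in (1) gives
$$\Phi(\mathbf x)\le\mathbb E(Y-\hat y_\emptyset)^2+\sum_{S\ne\emptyset}e_S\,\frac{1+\sum_{a\in S}(n_a+1)}{\prod_{a\in S}n_a}.$$
For a singleton $S$, the fraction is at most $1+2/n$. Adding an element $a$ to a non-empty $S$ does not increase it, because a numerator $q\ge3$ satisfies $q+n_a+1\le qn_a$. This proves part 2.

*Part 3.* Let $h=h_{\mathbf x}$ and $g(m)=\mathbb E[h(\mathbf X)\mid\mu=m]$. This is a polynomial in the binary coordinates, and a Gaussian convolution of a bounded function in the numerical ones. It therefore extends smoothly to $\mathbb R^d$. Jensen's inequality, conditionally on $O$, gives
$$\mathbb E(Y-g(\mu))^2\le\mathbb E(Y-h(\mathbf X))^2.$$

For both types of attribute, the derivative in $m$ of the log-likelihood of a judgment $x$ is $(x-m)/v_a(m)$. Let $S_a$ be the sum of the $k$ judgments of $a$. Then
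$$\partial_ag(\mu)=\frac{\operatorname{Cov}[h,S_a\mid O]}{v_a(\mu[a])}=\frac{\mathbb E\big[\operatorname{Cov}[h,S_a\mid O,\mathbf X_{-a}]\,\big|\,O\big]}{v_a(\mu[a])}.$$
The conditional variance of $S_a$ is $k\,v_a(\mu[a])$. Subjectivity and the Cauchy–Schwarz inequality therefore give
$$\nu V[a]\,\mathbb E(\partial_ag(\mu))^2\le\mathbb E\big[v_a(\mu[a])(\partial_ag(\mu))^2\big]\le k\,\mathcal E_a(h).$$

Now apply Lemma 3.3 to $\mathbf x/\nu$, and then Lemma 3.4 with $M[a]=\sqrt{x[a]/(\nu V[a])}\,\mu[a]$. We obtain
$$\mathbb E[L(\operatorname{Poi}(\mathbf x/\nu))]\le c_*\Big(\mathbb E(Y-g(\mu))^2+\sum_a\frac{\nu V[a]}{x[a]}\,\mathbb E(\partial_ag(\mu))^2\Big)\le c_*\Phi(\mathbf x).\qquad∎$$

### A.4 Proof of Theorem 3.1

First we show that $\Omega$ contains a good point. Let $\mathbf r^*$ be optimal, with $\sum_ar^*[a]=B$, and let $x^\circ[a]=(1-1/n)r^*[a]+B/(nd)$. Then $\mathbf x^\circ\in\Omega$. Parts 1 and 2 of Theorem 3.2 give
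$$\Phi(\mathbf x^\circ)\le\frac{1+2/n}{1-1/n}\,L^*\le L^*+\frac3{n-1}\le L^*+\frac\epsilon2.$$

Next we bound the optimization error. By Lemma A.1 and (2), $\mathbf u_t$ is a conditionally unbiased estimate of $\nabla\Phi(\mathbf x_t)$. Its norm is at most $\Gamma=2n^3d^{5/2}/B$, and $\Omega$ has diameter at most $2B$. For a convex function under these conditions, projected stochastic gradient descent with step size $2B/(\Gamma\sqrt T)=\eta$ has expected error at most $2B\Gamma/\sqrt T$ at the average iterate (Nemirovski et al., 2009). This error is $4/n\le\epsilon/2$. Hence
$$\mathbb E[\Phi(\bar{\mathbf x})]\le L^*+\epsilon.\tag{7}$$

For the rounding, fix $\bar{\mathbf x}$ and let $F(j)$ be the expected Bayes loss after $j$ independent draws from $\bar{\mathbf x}/B$. The function $F$ is non-negative and non-increasing. Let $t\in[B]$ and $N\sim\operatorname{Poi}(t)$. The counts after $N$ draws are distributed as $\operatorname{Poi}(t\bar{\mathbf x}/B)$. By parts 3 and 1 of Theorem 3.2,
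$$\mathbb P[N\le B]\,F(B)\le\mathbb E[F(N)]\le c_*\Phi(\nu t\bar{\mathbf x}/B)\le\frac{c_*B}{\nu t}\,\Phi(\bar{\mathbf x}).$$
Optimizing over $t$ and applying (7) proves the bound.

Finally, a walk rejudges $\Lambda\le n^2d^2$ times in expectation, using $k$ calls each time. The expected total number of calls is $O(Tn^2d^3k)=O(Bd^8/\epsilon^{11})$. ∎

### A.5 Proof of Theorem 4.1

We use two known results. Set cover is NP-hard to approximate within any constant (Bellare et al., 1993). Also, there is $\delta_0\in(0,1)$ for which the following problem is NP-hard (Petrank, 1994): given $O(\kappa)$ triples on $3\kappa$ elements, decide whether there are $\kappa$ disjoint triples or at most $(1-\delta_0)\kappa$.

*Part 1.* We follow Natarajan's reduction from exact cover by triples. Let $z$ be uniform on $[-1,1]^{3\kappa}$, and let $Y$ be the average of its coordinates. Each triple gives a numerical attribute whose mean is the sum of its three coordinates and whose noise variance is $\kappa^{-3}$. Let $B=\kappa$.

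If an exact cover exists, then $L^*\le\kappa^{-3}$. Any $\mathbf r\in R_B$ that is not an exact cover leaves some coordinate untouched, so $L(\mathbf r)\ge1/(27\kappa^2)$. Take $\epsilon=\kappa^{-3}$. By Markov's inequality, a constant-ratio algorithm finds an exact cover with probability $1-O(1/\kappa)$.

*Part 2.* Take a set cover instance with sets $S_1,\dots,S_m$ over $[m]$; the two sizes can be made equal by duplication. Let $\kappa$ be the optimum, which we may assume known by trying all values. Fix a rational $\gamma>0$ with $1-\gamma^2\ge\nu$.

Draw $i$ uniformly from $\{0,\dots,m\}$, and let $Y=\mathbb I[i=0]$. Independently for each $j$, draw a block of $m$ signs, uniformly subject to their product being $-1$ exactly when $i\in S_j$. Each sign $s$ gives a binary attribute with mean $\gamma s$. Let $N=\lceil10\gamma^{-2}\ln m\rceil$ and $B=\kappa mN$.

Suppose that every attribute in the blocks of an optimal cover is judged $N$ times. Each majority vote fails with probability at most $e^{-\gamma^2N/2}\le m^{-5}$, and the signs in these blocks determine $Y$. Hence $L^*\le m^{-3}$.

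Now consider any $\mathbf r\in R_B$. Choose a constant $C_1=C_1(\gamma)$ such that $(1-\gamma)^{2N/C_1}\ge m^{-1/2}$. Call a block *heavy* if it receives more than $mN/C_1$ judgments, and *light* otherwise. There are at most $C_1\kappa$ heavy blocks.

A judgment can be generated by copying its sign with probability $\gamma$ and tossing a fair coin otherwise. In a light block, at least $m/2$ attributes receive at most $2N/C_1$ judgments each. Thus, with probability at least $1-me^{-\sqrt m/2}$, every light block has a sign that is never copied. This probability exceeds $1/2$ for large $m$. Conditionally on any such copying pattern, the light blocks are independent of $i$ and of the heavy blocks.

If the heavy sets miss an element $i_0$, then $i=0$ and $i=i_0$ are indistinguishable under such a pattern. In that case $L(\mathbf r)\ge1/(4(m+1))$. With $\epsilon=m^{-3}$, a constant-ratio algorithm therefore yields a cover of size at most $C_1\kappa$, with probability $1-O(m^{-2})$.

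*Part 3.* Take an instance of Petrank's problem that has $\kappa$ disjoint triples. Create one coordinate for each element and one for each triple, for a total of $m=\Theta(\kappa)$. Let $Q_j$ consist of the three elements of triple $j$ and its own coordinate. Let $z$ be uniform on $[-1,1]^m$.

For each $j$ and each of the $16$ vectors $s\in\{\pm1\}^{Q_j}$, create a numerical attribute with mean $\gamma\sum_{i\in Q_j}s_iz_i$ and unit noise variance. The vector of means is a linear image of $z$, so it is log-concave. Subjectivity holds for a rational constant $\gamma>0$ with $1+16\gamma^2\le1/\nu$. Set
$$N=m^3,\qquad\omega=4\gamma N,\qquad B=16N^2\kappa,\qquad Y=\frac1m\sum_i\cos(\omega z_i).$$

We may assume that $\mathbf r$ uses the whole budget. Let $w_j$ be the number of judgments spent on triple $j$, divided by $16N^2$, and let $t_i=\sum_{j:\,i\in Q_j}w_j$. Then $\sum_jw_j=\kappa$ and $\sum_it_i=4\kappa$. We claim that, uniformly in $\mathbf r$,
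$$2m^2L(\mathbf r)\ge m-\sum_i\psi(t_i)-o(m).\tag{8}$$
Moreover, equality holds up to $o(m)$ if each triple divides its judgments equally among its $16$ attributes.

To prove the claim, translate any subset of the coordinates by $\pi/\omega$. This flips the signs of the corresponding terms of $Y$ and shifts the judgments by known amounts. It changes the distribution of $z$ by $O(m/\omega)$ in total variation. Hence flipping any signs in $Y$ changes the Bayes loss by $O(m/\omega)$. Averaging over all sign choices cancels the cross terms, so
$$m^2L(\mathbf r)=\sum_i\operatorname{mmse}(\cos(\omega z_i)\mid\text{judgments})+O_\gamma(1).$$
Revealing the coordinates other than $z_i$ can only decrease the $i$th term. What remains is a Gaussian observation of $\omega z_i$ with precision $t_i$, so Lemma A.2 gives (8). Under equal division the likelihood factorizes over the coordinates, and revealing the others changes nothing. This proves the claim.

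Dividing the budget equally among the attributes of $\kappa$ disjoint triples makes $t_i=1$ on $4\kappa$ coordinates and $t_i=0$ elsewhere. Therefore
$$2m^2L^*\le m-4\kappa/e+o(m).\tag{9}$$

Call coordinate $i$ *bad* if $|t_i-1|>\delta_0/4$, and let $b$ be the sum of $t_i$ over the bad coordinates. The function $\psi(t)/t$ has its unique maximum $1/e$ at $t=1$, and it vanishes at zero and at infinity. Hence $\psi(t_i)\le(1/e-c_1)t_i$ for bad $i$, where $c_1>0$ depends only on $\delta_0$. By (8) and (9),
$$2m^2(L(\mathbf r)-L^*)\ge c_1b-o(m).$$
With $\epsilon=m^{-3}$, an algorithm of ratio $c_0$ thus has $\mathbb E[b]\le((c_0-1)m+o(m))/c_1$. If the universal constant $c_0$ is close enough to $1$, this is at most $\delta_0\kappa/4$ for large $\kappa$. Then $b<3\delta_0\kappa/4$ with probability at least $2/3$.

The triples with no bad coordinate are disjoint, since a shared element would have $t_i\ge2(1-\delta_0/4)>1+\delta_0/4$. Each of them has weight at most $1+\delta_0/4$, and the remaining triples have total weight at most $b$. With probability at least $2/3$, we have therefore found at least
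$$\frac{\kappa-b}{1+\delta_0/4}>(1-\delta_0)\kappa$$
disjoint triples. This decides Petrank's problem. ∎
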